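# Short Proofs of the Reevaluation Separations for NSGA-II under Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

When evaluations are noisy, NSGA-II can evaluate its population afresh in every generation, or keep the first value seen for each individual. A recent study proved that, under one-bit prior noise, either choice can be superpolynomially faster than the other in expectation. Keeping values wins on LOTZ with population size $2n+2$, for noise levels $p=\omega(\sqrt{\log n/n})$ up to a small multiple of $1/\log n$. Reevaluation wins on PairedCOCZ, with a fixed front size and suitable sublinear populations, when $p$ is exponentially close to one. We give short, self-contained proofs of both separations, for the same version of NSGA-II and the full parameter ranges. On LOTZ, the upper bound rests on one weighted count of errors, and the lower bound on an estimate for a single generation. On PairedCOCZ, it suffices to follow the smallest distance to the Pareto set and two optima per front value. A short additional argument extends the LOTZ separation to sufficiently small constant noise levels, for every fixed crossover probability in $(0,1)$.

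## 1 Introduction

Multi-objective evolutionary algorithms approximate a set of optimal trade-offs by evolving a population. NSGA-II (Deb et al., 2002) is the best-known example. If its objectives are measured with noise, one must decide whether surviving individuals are measured again. A new measurement can correct an old error, but it can also cause a good solution to be discarded.

The runtime analysis of NSGA-II began with Zheng & Doerr (2023), and Bian & Qian (2022) treated the version with crossover. Dang et al. (2023) studied its robustness to posterior noise. Under prior noise, avoiding reevaluation is known to increase the tolerable noise level for SEMO on OneMinMax (Dinot et al., 2023) and for the (1+1) EA on LeadingOnes (Antipov & Doerr, 2025).

Anonymous (2027), called *the source paper* below, compared the two strategies for NSGA-II. Its main results are two opposite separations, on LOTZ (its Theorems 1 and 3, combined in its Corollary 1) and on PairedCOCZ (its Theorem 4). Its proofs, the only ones we know, follow the population through many phases and use more than forty lemmas.

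We prove these results with seven lemmas, citing only additive drift and the bounded-differences inequality. Three observations make this possible.

- **LOTZ without reevaluation.** Crossover repairs errors faster the further they are from the ends of the front. Weighting each error by the inverse of this distance gives a potential with negative drift. Epochs, dyadic intervals and concentration bounds are not needed.
- **LOTZ with reevaluation.** Coverage is unlikely in every single generation, however many non-optimal individuals are present. There is no need to control their number over time, or to build a supermartingale.
- **PairedCOCZ with reevaluation.** The smallest distance to the Pareto set among parents *and offspring* almost never grows. There is no need to fill the population with optima before extending the front.

**Table 1:** What the shorter proofs give in addition, under the assumptions of Theorems 1–4. Here $p_c$ is the crossover probability, $\mu$ the population size and $M$ the size of the PairedCOCZ front.

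| Setting | Source paper | This paper |
|---|---|---|
| LOTZ, no reevaluation, runtime $O(n^4)$ | $p\le\delta p_c(1-p_c)/\log n$ | $p\le10^{-7}p_c(1-p_c)$ |
| LOTZ, reevaluation, runtime $e^{\Omega(p^2n)}$ | $p_c<1$, $p\le p_{\max}(p_c)$ | $p_c\le1$, $p\le10^{-4}$ |
| PairedCOCZ, reevaluation | $O(n^2\mu^{4M-7})$ | $O(n^2\mu^{2M-3})$ |

Several ingredients are not ours, although we prove all of them.

- From the source paper we take the initial phase without reevaluation (Lemma 2), the comparison of error and repair rates, the occupancy bound (Lemma 4), and the idea of losing both copies of a solution to noise. The notion of observed defect and the trap argument of Appendix F also come from there.
- The selection lemma (Lemma 1) and the use of crossover to fill gaps go back to Zheng & Doerr (2023) and Bian & Qian (2022).
- Dinot et al. (2023) applied additive drift to a count of correctly evaluated solutions with extra weight on the two extremes. Our potential refines this idea.
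- Zheng & Doerr (2023) proved a noise-free lower bound for population size $n+1$ by distinguishing whether many or few front values are missing. Lemma 5 starts with the same distinction.

Theorems 1, 3 and 4 and Corollary 1 imply the statements with the same numbers in the source paper. Our Theorem 2 is the extension to constant noise. The source paper's own Theorem 2, a bound for $p=O(1/n^2)$, enters neither separation and is not treated here.

## 2 Preliminaries

### 2.1 LOTZ and Pareto Dominance

Both objectives are maximized. A vector *dominates* another if it differs from it and is at least as large in both coordinates.

LOTZ (Laumanns et al., 2004) maps $x\in\{0,1\}^n$ to $(\mathrm{LO}(x),\mathrm{TZ}(x))$, its numbers of leading ones and trailing zeros. Their sum is at most $n$, with equality exactly on the Pareto set
$$F=\{\pi_k=1^k0^{n-k}:0\le k\le n\}.$$
The index $k$ is a *slot*, and $(k,n-k)$ is its *front value*. We write $N=n+1$ for the number of slots. On LOTZ the population size is always $\mu=2N$.

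### 2.2 Noise and the Two Evaluation Strategies

Each evaluation is independently *corrupted* with probability $p$. A corrupted evaluation of $x$ returns the objective vector of a uniformly random Hamming neighbour of $x$, and leaves $x$ unchanged. An uncorrupted evaluation returns the true vector. The *fitness* of an individual is the result of its latest evaluation.

With *reevaluation*, all parents and offspring are evaluated in each generation. With *no reevaluation*, only the offspring are.

### 2.3 The NSGA-II

A *sort* of a list of individuals splits it into layers. The first layer contains the individuals with undominated fitness, the second those undominated among the rest, and so on. The index of an individual's layer is its *rank*.

Each layer is then arranged in stable ascending order of each objective. The first and last individuals receive $\infty$. Every other individual receives the difference between its two neighbours, divided by the layer's range in that objective (zero if the range is zero). The sum over both objectives is the *crowding distance*. An individual *beats* another if it has smaller rank, or equal rank and larger crowding distance.

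**Algorithm 1 (NSGA-II).** Evaluate and sort an initial list $P_0$ of $\mu$ strings, where $\mu$ is even. For $t=0,1,\dots$:

1. Create the offspring $Q_t$ in $\mu/2$ independent *rounds* of three steps.
   - Choose two parents by independent tournaments. A tournament draws two uniform samples from $P_t$ with replacement and returns the one that beats the other. A fair coin decides ties.
   - With probability $p_c$, exchange the suffixes after a uniform cut in $\{1,\dots,n-1\}$.
   - Flip each bit of both resulting strings independently with probability $1/n$.
2. Let $R_t$ be $P_t$ followed by $Q_t$. Evaluate according to the strategy, and sort $R_t$.
3. Let $P_{t+1}$ consist of the best $\mu$ individuals, with ties broken uniformly. They keep their fitness, rank and crowding distance.

The survivors may be listed in any order determined by this selection step. *Uniform initialization* means that the strings of $P_0$ are independent and uniform. The runtime $T$ is the first $t$ at which the true objective vectors of $P_t$ include the whole Pareto front. Throughout, $n$ is sufficiently large.

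## 3 Theoretical Results on LOTZ

We state each result with the idea of its proof. The appendices contain the complete proofs.

### 3.1 No Reevaluation

**Theorem 1 (no reevaluation, upper bound).** *Run Algorithm 1 on LOTZ without reevaluation, with $\mu=2n+2$ and constant $p_c\in(0,1)$. If $p\le10^{-7}p_c(1-p_c)/\ln n$, then $\mathbb E[T]=O(n^4)$ from every initial population.*

*Proof sketch.* After $O(n^4)$ expected generations, each front value is the fitness of exactly two individuals. Call slot $k$ bad if neither of its two individuals is $\pi_k$, and give it weight $1/\ell(k)$, where $\ell(k)=1+\min\{k,n-k\}$. New errors add expected weight $O(p\log n/n)$ per generation.

If most slots are good, crossover repairs the outermost bad slot $k$ with probability $\Omega(\ell(k)/n)$, which removes expected weight $\Omega(1/n)$. If most slots are bad, mutation alone removes that much. Additive drift applies. See Appendix C. □

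The same transition probabilities, with a nonlinear potential, remove the logarithm. The source paper leaves constant noise open.

**Theorem 2 (no reevaluation, constant noise).** *The conclusion of Theorem 1 holds for all $p\le10^{-7}p_c(1-p_c)$.*

The proof is in Appendix C.4. It is not needed to recover the results of the source paper.

### 3.2 Reevaluation

**Theorem 3 (reevaluation, lower bound).** *There are absolute constants $\kappa,C_2>0$ with the following property. Run Algorithm 1 on LOTZ with reevaluation, $\mu=2n+2$, any $p_c\in[0,1]$ and uniform initialization. If $\sqrt{C_2/n}\le p\le10^{-4}$, then*
$$\mathrm P\big[T>e^{\kappa p^2n}\big]\ge\tfrac12,\qquad\text{and so}\qquad\mathbb E[T]\ge\tfrac12e^{\kappa p^2n}.$$

*Proof sketch.* If many slots are missing, one generation will not supply them all. Otherwise, move inwards from both ends of the front until one side contains $n/1000$ slots with at most two copies. Noise can give these copies a fitness that is small in both objectives.

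If we had to move far, we passed many slots with three or more copies, so there are many Pareto-optimal parents. If we did not, more than half of the offspring dominate such a fitness. A single inequality shows that the two groups together always fill the next population. Linearly many slots are therefore each lost with probability $\Omega(p^2)$. See Appendix D. □

We have not optimized the constants. Our $\kappa$ is extremely small, smaller than the value in the source paper's proof.

### 3.3 Comparing Evaluation Strategies

**Corollary 1.** *Run Algorithm 1 on LOTZ with $\mu=2n+2$, constant $p_c\in(0,1)$ and uniform initialization. If $p=\omega(\sqrt{\log n/n})$ and $p\le10^{-7}p_c(1-p_c)$, then $\mathbb E[T]$ is $O(n^4)$ without reevaluation and superpolynomial with it. For fixed $K>0$ and $\sqrt{K\log n/n}\le p\le10^{-4}$, reevaluation gives $\mathbb E[T]\ge n^{\Omega(K)}$.*

*Proof.* Combine Theorem 3 with Theorem 2, or with Theorem 1 for the source paper's noise range. □

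For constant $p$ in the first range, the runtime with reevaluation is exponential in $n$.

## 4 When Reevaluation Helps: PairedCOCZ

**PairedCOCZ function.** This benchmark was introduced in the source paper. Fix $r\ge1$ and put $M=r+1$. The first $2r$ bits form $r$ pairs, and the remaining bits form the *tail*. Let $c_{11}(x)$ and $c_{00}(x)$ count the pairs equal to $11$ and to $00$. The *defect* $d(x)$ counts the mixed pairs and the zeros in the tail. The objective vector is
$$\big(c_{11}(x)-Md(x),\ c_{00}(x)-Md(x)\big).$$
Since $M>r$, a string of smaller defect dominates every string of larger defect. The Pareto optima are therefore the strings of defect zero. Those with value $(j,r-j)$ form *class* $j$, and there are $M$ classes.

**Theorem 4.** *Fix $r\ge1$ and $p_c\in[0,1)$, and let $C=C(r,p_c)$ be sufficiently large. Run Algorithm 1 on PairedCOCZ with an even population size $C\ln n\le\mu\le n/\ln^2n$ and noise level $p=1-q$.*

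*(a) With reevaluation and $0\le q\le1/n$, we have $\mathbb E[T]=O(n^2\mu^{2M-3})$ from every initial population.*

*(b) Without reevaluation and with $q=0$, we have $\mathrm P[T=\infty]\ge n^{-(n+1)\mu}$, and so $\mathbb E[T]=\infty$, from every initial population that misses a class.*

*(c) Without reevaluation and with $0<q\le2^{-2n}$, we have $2^{n-o(n)}\le\mathbb E[T]<\infty$ from uniform initialization.*

The population range contains the source paper's range $C\ln n\le\mu\le n^{2/3-\delta}$. Also $2M-3\le4M-7$, because $M\ge2$.

*Proof sketch.* When the smallest defect in $R_t$ is low, noise rarely favours enough competitors to displace the best strings. When it is high, mutation makes up for any loss at once. This yields two classes within $O(n^2\mu)$ expected generations.

A class with two optima is lost only after two unusual evaluations in quick succession, which happens at rate $O(\mu^2/n^2)$. New classes arrive at rate $\Omega(1/n^2)$. Each further class thus costs a factor $O(\mu^2)$. Without reevaluation, non-optima with front values as fitness can occupy the whole population. See Appendices E and F. □

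## 5 Conclusion

Both separations follow from estimates for one generation, combined by additive drift, a union bound or a restart argument. The same estimates show that NSGA-II without reevaluation tolerates small constant noise on LOTZ. Larger noise levels such as $p=1/2$, larger populations on LOTZ and other tie-breaking rules are not covered by our proofs.

## A Probabilistic Tools

**Additive drift** (He & Yao, 2001). Let $(X_t)$ take values in $[0,b]$. Suppose that before a stopping time $\tau$ its expected decrease per step, given the history, is at least $\varepsilon>0$. Then $\mathbb E[\tau]\le b/\varepsilon$.

**Bounded differences** (McDiarmid, 1989). Let $Y$ be a function of $s$ independent variables, and suppose that changing one variable changes $Y$ by at most $b$. For $\lambda>0$, each of the events $Y\ge\mathbb E[Y]+\lambda$ and $Y\le\mathbb E[Y]-\lambda$ has probability at most $\exp(-2\lambda^2/(sb^2))$.

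We also use that $s$ independent trials, each with success probability at least $x$, contain a success with probability at least
$$1-e^{-sx}\ge\tfrac12\min\{1,sx\}.\tag{1}$$

## B Auxiliary Facts on Selection and Variation

A *block* of a sort consists of all individuals with one given fitness. Its *endpoints* are its first and last members in the input list. They coincide only if the block is a singleton. The endpoints of the blocks in the first layer are the *elites*.

**Lemma 1.** *Endpoints have positive crowding distance, and all other individuals have crowding distance zero. In particular, elites beat all non-elites. On LOTZ with $\mu=2N$, at most two elites share a given value of a given objective, and all elites survive.*

*Proof.* Two different vectors in one layer differ in both coordinates. Each block is therefore contiguous in both objective orders, and by stability it appears in its input order. An inner member has two neighbours with equal fitness. An endpoint is at the boundary of the layer or has a neighbour with a different value. This proves the first claim.

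It also shows that a value of one objective determines at most one block of the first layer, and so at most two elites. On LOTZ an objective has $N$ possible values, so there are at most $2N=\mu$ elites. □

Mutation flips exactly $i$ prescribed bits with probability at least $n^{-i}(1-1/n)^n\ge n^{-i}/4$. Suppose that $x\in P_t$ wins a tournament with probability at least $w$, and that $z$ is within Hamming distance $i$ of $x$. Then a given round skips crossover and produces $z$ as its first offspring with probability at least
$$\frac{w(1-p_c)}{4n^i}.\tag{2}$$
We may always take $w=\mu^{-2}$, the probability that both samples are $x$.

## C Proofs of Theorems 1 and 2: LOTZ without Reevaluation

Put
$$\sigma=p_c(1-p_c),\qquad\rho=\frac{\sigma}{512n},\qquad\beta=\frac{64p}{n}.$$
Both theorems assume $p\le10^{-7}\sigma$, which gives $p\le1/2$ and $\beta\le\rho/300$.

An individual with fitness $(k,n-k)$ *represents* slot $k$. It is *correct* if it equals $\pi_k$. Otherwise it is a Hamming neighbour of $\pi_k$ whose differing bit was flipped by noise. A population is *locked* if it has exactly two representatives of every slot.

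### C.1 Reaching a Locked Population

**Lemma 2.** *The population becomes locked after $O(n^4)$ expected generations, and then stays locked.*

*Proof.* For a list $P$, let $K(P)$ be the largest coordinate sum of a fitness in $P$, plus
$$\sum_{k=0}^n\min\{2,\ \text{number of representatives of }k\text{ in }P\}.$$
A fitness of largest coordinate sum is undominated, so Lemma 1 gives $K(P_{t+1})=K(R_t)\ge K(P_t)$. Moreover $K(P_t)\le n+\mu$, with equality exactly when $P_t$ is locked.

Suppose that $P_t$ is not locked. We find a string $z$ whose uncorrupted evaluation would increase $K$.

- If no slot is represented, take a member whose fitness has the largest coordinate sum. Obtain $z$ by flipping the first zero of the string that was actually evaluated. That string is not in $F$, so the flip increases LO and preserves TZ.
- Otherwise, some slot $k$ with fewer than two representatives is equal or adjacent to a represented slot. Take $z=\pi_k$.

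In both cases $z$ is within distance two of a member of $P_t$. By (1) and (2), $K$ increases with probability $\Omega(1/(\mu n^2))$. At most $n+\mu$ increases are needed. □

### C.2 One Generation in a Locked Population

In a locked population, a slot is *good* if it has a correct representative, and *bad* otherwise. Let $B$ be the set of bad slots. If $B=\emptyset$, the front is covered. Otherwise put
$$\ell(k)=1+\min\{k,n-k\},\qquad L=\min_{k\in B}\ell(k).$$

**Lemma 3.** *Given any history in which $P_t$ is locked, the following hold in generation $t$.*

*(a) Each good slot becomes bad with probability at most $\beta$.*

*(b) Each bad slot becomes good with probability at least $\rho$. If $|B|\le N/2$, this probability is also at least $\rho L/4$.*

*Proof.* Fix $k$, and let $E$ be the event that some offspring is an incorrect representative of $k$. Suppose that $E$ does not occur. If no offspring represents $k$, the slot keeps its two representatives. If some offspring does, the last endpoint of the block is a correct offspring, and it survives. It therefore suffices to bound $\mathrm P[E]$ from above, and the probability of a correct offspring from below.

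*Step 1: incorrect offspring.* Fix an offspring. Call the bit positions in $[k-2,k+3]$ the *window*, and consider three events:

- one of the four tournament samples of its round represents a slot in $[k-2,k+2]$;
- the cut lies in $[k-2,k+2]$;
- mutation flips one of its bits in the window.

Their total probability is at most $20/N+5/(n-1)+6/n\le32/N$.

If none occurs, the offspring agrees on the window with a single parent, which represents a slot $i$ with $|i-k|\ge3$. The strings $\pi_i$ and $\pi_k$ differ in three window positions, and the parent differs from $\pi_i$ in at most one. So the offspring is not a neighbour of $\pi_k$.

A neighbour of $\pi_k$ receives fitness $(k,n-k)$ with probability $p/n$. Hence $\mathrm P[E]\le\mu\cdot(32/N)\cdot(p/n)=\beta$, which proves (a).

*Step 2: tournaments.* In the sort that produced $P_t$, the first layer consisted of the $N$ front-value blocks, and $P_t$ is the set of their endpoints. The four representatives of slots $0$ and $n$ have crowding distance $\infty$, and all others have $2/n$. Each member thus beats or ties with at least $\mu-5$ others. It wins a tournament with probability at least $(\mu-4)/\mu^2\ge1/(2\mu)$.

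*Step 3: correct offspring.* Let $k$ be bad, with $n_-$ good slots below it and $n_+$ above it. A round can produce $\pi_k$ by mutating a representative of $k$. It can also cross $\pi_j$ with $\pi_i$ at cut $k$, where $i<k<j$ are good, and then flip no bit. Its first offspring is therefore an uncorrupted $\pi_k$ with probability at least
$$\frac12\left(\frac1{2\mu}\cdot\frac{1-p_c}{4n}+\frac{n_-n_+}{(2\mu)^2}\cdot\frac{p_c}{4n}\right)\ge\frac{\sigma}{64\mu n}\Big(1+\frac{n_-n_+}N\Big).$$
By (1), some round succeeds with probability at least $2\rho(1+n_-n_+/N)$. After subtracting $\mathrm P[E]\le\rho$, we see that slot $k$ becomes good with probability at least $\rho(1+n_-n_+/N)$.

The $L-1$ outermost slots on each side are good, so $n_-,n_+\ge L-1$. If $|B|\le N/2$, then also $\max\{n_-,n_+\}\ge N/4$. In that case $1+n_-n_+/N\ge L/4$. □

### C.3 Proof of Theorem 1

By Lemma 2 we may start from a locked population. Use the potential
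$$\Phi=\sum_{k\in B}\frac1{\ell(k)}\ \le\ \sum_{k=0}^n\frac1{\ell(k)}\ \le\ 3\ln n.$$
Let $B\ne\emptyset$, and apply Lemma 3.

- If $|B|\le N/2$, a bad slot of weight $1/L$ is repaired with probability at least $\rho L/4$.
- If $|B|>N/2$, more than $N/2$ slots of weight at least $1/N$ are each repaired with probability at least $\rho$.

In either case, repairs remove expected weight at least $\rho/4$. New bad slots add expected weight at most $3\beta\ln n$, which is at most $\rho/100$ when $p\le10^{-7}\sigma/\ln n$. By additive drift, $B$ becomes empty after $O(\ln n/\rho)=O(n\log n)$ expected generations. □

### C.4 Proof of Theorem 2

Again start from a locked population. Define
$$\Psi(B)=\sum_{k\in B}\frac1{\ell(k)^2}+\frac{|B|^2}{N^2}<5.$$
Let $X(\emptyset)=0$, and let $X(B)=1+\ln(N^2\Psi(B))\ge1$ for $B\ne\emptyset$.

Fix $B\ne\emptyset$ and put $s=\Psi(B)^{-1/2}>1/3$. We have $s\le L$ and $s\le N/|B|$. In particular $s\le2$ if $|B|>N/2$. So in both cases of Lemma 3(b), each bad slot is repaired with probability at least $\rho s/4$.

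Let $B'$ be the next set of bad slots, let $A=B'\setminus B$, and define
$$v=s^2\sum_{k\in B\setminus B'}\Big(\frac1{\ell(k)^2}+\frac{|B|}{N^2}\Big)\in[0,1],\qquad U=\prod_{k\in A}e^{2s/N}\Big(1+\frac{s^2}{\ell(k)^2}\Big)\ge1.$$
The repair bound gives $\mathbb E[v]\ge\rho s/4$. Lemma 3(a) gives
$$\mathbb E[\ln U]\le\beta\Big(2s+2\int_0^\infty\ln(1+s^2/y^2)\,dy\Big)=(2+2\pi)\beta s\le9\beta s.$$
From $|B'|^2\le|B\cap B'||B|+2|B||A|+|A|^2$ and $s|B|\le N$ we obtain
$$\frac{\Psi(B')}{\Psi(B)}\le\Big(1+\frac{s|A|}N\Big)^2+\sum_{k\in A}\frac{s^2}{\ell(k)^2}-v\le U-v.$$
If $B'\ne\emptyset$, it follows that
$$X(B')-X(B)\le\ln(U-v)\le\ln U-v/U\le2\ln U-v,$$
where the last step uses $v(1-1/U)\le\ln U$. The final bound also holds if $B'=\emptyset$, because $X(B)\ge1\ge v$.

The expected decrease of $X$ is thus at least $s(\rho/4-18\beta)\ge\rho/24$. Since $X=O(\log n)$, additive drift gives $O(n\log n)$ further generations in expectation. □

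## D Proof of Theorem 3: LOTZ with Reevaluation

Put $m=\lceil n/1000\rceil$. All constants in this appendix are absolute. A *copy* of slot $k$ is an individual whose string is $\pi_k$, whatever its fitness.

### D.1 Occupancy

**Lemma 4.** *There is a constant $\gamma>0$ with the following property. Given the history up to $P_t$ and a set $S$ of $m$ slots, with probability $1-e^{-\Omega(n)}$ at least $\gamma n$ slots of $S$ have no copy in $Q_t$.*

*Proof.* Let $q_k$ be the probability that a given round produces $\pi_k$. A round has two offspring, so $\sum_kq_k\le2$. The $N$ rounds are independent and identically distributed. By convexity, the expected number of slots in question is
$$\sum_{k\in S}(1-q_k)^N\ge m(1-2/m)^N\ge2\gamma n$$
for a suitable $\gamma>0$. Changing one round changes this number by at most two. Apply the bounded-differences inequality. □

### D.2 Coverage Is Unlikely in Every Generation

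**Lemma 5.** *There is a constant $c>0$ such that, with reevaluation, for all $p\le10^{-4}$, $p_c\in[0,1]$ and $t\ge0$,*
$$\mathrm P[F\subseteq P_{t+1}]\le5e^{-cp^2n}.$$

*Proof.* Call a sort *calm* if at most $m$ of its evaluations are corrupted. Their expected number is at most $2\mu p\le m/2$, so a given sort is calm with probability $1-e^{-\Omega(n)}$.

Fix a history up to $P_t$ in which the sort that produced $P_t$ was calm. If at least $m$ slots have no copy in $P_t$, then by Lemma 4 some slot has no copy in $R_t$, with probability $1-e^{-\Omega(n)}$. So assume that fewer than $m$ slots are missing from $P_t$.

*Step 1: Pareto-optimal parents.* Call a slot *light* if it has at most two copies in $P_t$. At most $\mu/3$ slots are not light, so at least $N/3\ge2m$ are light.

Let $a$ be the least integer such that the first $a$ slots or the last $a$ slots include $m$ light ones. Each of these two intervals has at most $m$ light slots. They are disjoint, because the $m$-th light slot from the left precedes the $m$-th from the right. Thus $a\le N/2$, and at least $2a-2m$ slots have three or more copies. The number of members of $P_t$ that lie in $F$ is therefore at least
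$$(N-m)+2(2a-2m)=N+4a-5m.\tag{3}$$

Assume that $\{0,\dots,a-1\}$ contains $m$ light slots, and call their set $S$. The other case is the mirror image, with leading ones and trailing zeros exchanged. Define
$$G=\{x:\mathrm{LO}(x)\ge a,\ \mathrm{TZ}(x)\ge m\},\qquad h=N-a-4m,\qquad u=h/N.$$

*Step 2: tournaments.* Consider the elites of the sort that produced $P_t$. By Lemma 1 they all belong to $P_t$. An elite outside $G$ was corrupted, or has first fitness coordinate below $a$, or has second fitness coordinate below $m$. So there are at most $m+2a+2m\le\mu-2h$ such elites.

Of the $N-a-m$ slots in $[a,n-m]$, all but at most $2m$ have an uncorrupted copy in $P_t$. The front value of each such slot is the fitness of an elite. All but at most $m$ of these elites are uncorrupted, and hence lie in $G$. So at least $h$ elites lie in $G$.

We can therefore choose $2h$ members of $P_t$ that include at least $h$ elites and no elite outside $G$. With probability at least $\frac34u^2$, both samples of a tournament are among these members and at least one is an elite. The winner then lies in $G$.

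*Step 3: offspring in $G$.* Membership in $G$ prescribes $a+m$ bits. If both parents lie in $G$, crossover preserves these bits. Mutation preserves them with probability at least $1-(a+m)/n\ge u$. Each offspring thus lies in $G$ with probability at least
$$\big(\tfrac34u^2\big)^2u=\tfrac9{16}u^5\ge2u-1.48.$$
The last step is the AM–GM inequality for $\frac9{16}u^5$ and four terms $0.37$, using $\frac9{16}\cdot0.37^4>0.4^5$.

The expected number of offspring in $G$ is therefore at least $\mu(2u-1.48)=1.04N-4a-16m$. By bounded differences over the rounds, with probability $1-e^{-\Omega(n)}$ their number is at least
$$1.04N-4a-17m.\tag{4}$$

*Step 4: poor individuals are discarded.* Call a member of $R_t$ *poor* if its new fitness lies in $[0,a)\times[0,m)$. Suppose that (4) holds and that the sort of $R_t$ is calm.

Every uncorrupted member of $G$ dominates every poor individual. Such a member exists because $h>m$, so poor individuals have rank at least two. Uncorrupted members of $F$ have rank one. Adding (3) and (4) cancels $a$: at least
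$$(N+4a-5m)+(1.04N-4a-17m)-m=2.04N-23m\ge\mu$$
individuals have smaller rank than any poor one. Hence no poor individual survives.

*Step 5: some slot has only poor copies.* By Lemma 4, with probability $1-e^{-\Omega(n)}$ at least $\gamma n$ slots of $S$ have at most two copies in $R_t$. Condition only on an offspring list with this property.

For $k\in S$, a noise flip at a position $i>n-m$ gives $\pi_k$ the fitness $(k,n-i)$, which is poor. Each copy is therefore poor with probability at least $pm/n\ge p/1000$, independently of the others. The probability that each of these slots has a copy that is not poor is at most $(1-10^{-6}p^2)^{\gamma n}$.

Coverage requires this last event or one of four exceptions: one of the two sorts is not calm, (4) fails, or the conclusion of Lemma 4 fails. Hence
$$\mathrm P[F\subseteq P_{t+1}]\le e^{-10^{-6}\gamma p^2n}+4e^{-\Omega(n)}\le5e^{-cp^2n}.\qquad\square$$

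### D.3 Proof of Theorem 3

Put $\kappa=c/2$ and $C_2=(\ln20)/\kappa$. A uniform $P_0$ contains $\pi_0$ with probability at most $\mu2^{-n}$. Lemma 5 and a union bound over the generations give
$$\mathrm P\big[T\le e^{\kappa p^2n}\big]\le\mu2^{-n}+5e^{-\kappa p^2n}\le\mu2^{-n}+\tfrac14\le\tfrac12.\qquad\square$$

## E Proof of Theorem 4(a): PairedCOCZ with Reevaluation

Implicit constants may depend on $r$ and $p_c$. Every bit flip changes the defect by exactly one, and between $d(x)$ and $2d(x)$ bits of $x$ lower it. The *observed defect* of an individual is the defect of the string actually evaluated. A smaller observed defect gives a smaller rank.

All of $R_t$ is evaluated afresh, so the lists of strings $R_0,R_1,\dots$ form a finite Markov chain. One step consists of evaluation, selection and variation, in this order. Let $\tau_i$ be the largest expected time, over all starting lists, until $R_t$ contains optima of at least $i$ classes.

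### E.1 Reaching Two Classes

**Lemma 6.** $\tau_2=O(n^2\mu)$.

*Proof.* Let $D$ and $D'$ be the smallest true defects in $R_t$ and $R_{t+1}$. A string of defect $D$ has observed defect at most $D+1$. So one of the following holds:

- (i) a string of defect $D$ survives;
- (ii) all $\mu$ survivors have observed defect at most $D+1$, and true defect $D+1$ or $D+2$.

In case (i) we have $D'\le D$, and (1) and (2) give two further bounds. If $D\ge1$, then $D'<D$ with probability $\Omega(1/(\mu n))$. If $D=0$, flipping both bits of a pair creates an optimum of another class with probability $\Omega(1/(\mu n^2))$.

Suppose that $D\le n/10$. Case (ii) requires $\mu$ of the $2\mu$ evaluations to concern a string of defect at most $D+2$ and not to raise its defect. Each evaluation does so independently with probability at most $q+2(D+2)/n\le1/4$. By bounded differences, case (ii) has probability at most $e^{-\mu/4}$.

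Suppose instead that $D>n/10$ and that case (ii) occurs. Whichever parent is selected, mutation lowers its defect by three with probability at least $\binom D3n^{-3}/4=\Omega(1)$. Each round then produces a defect below $D$ with constant probability. Hence $D'<D$ with probability $1-e^{-\Omega(\mu)}$.

Define a potential equal to $n+D$ while fewer than two classes are present, and zero otherwise. By the cases above, its decreases contribute $\Omega(1/(\mu n))$ in expectation per step. It increases by at most $n$, and does so with probability $e^{-\Omega(\mu)}\le n^{-4}$ when $C$ is large. The potential is at most $2n$, so additive drift gives the claim. □

### E.2 Keeping and Gaining Classes

**Lemma 7.** *Let $R_t$ contain $b_j$ optima of class $j$, where not all $b_j$ are zero.*

*(a) With probability $1-O(\mu/n)$, at least $\min\{2,b_j\}$ optima of class $j$ survive, for every $j$.*

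*(b) With probability $1-O(\mu^2/n^2)$, every class with $b_j\ge2$ has a surviving optimum.*

*(c) With probability $\Omega(1)$, every class with $b_j\ge1$ has at least two optima in $R_{t+1}$.*

*(d) If some $b_j$ is zero, then $R_{t+1}$ has more classes than $R_t$ with probability $\Omega(1/n^2)$.*

*Proof.* Put $V_j=(j-M,r-j-M)$. This is the fitness of an optimum of class $j$ when noise flips a tail bit. Call an optimum of class $j$ *faulty* if its fitness is not $V_j$. Call a non-optimum *faulty* if its observed defect is at most one.

These events have probability at most $q+2r/n$ and $q+4/n$, respectively, and are independent across individuals. So there is a fault with probability $O(\mu/n)$, and there are two or more with probability $O(\mu^2/n^2)$.

*Step 1: no fault.* The first layer then consists of the optima, and its blocks are the classes. There are at most $2M\le\mu/2$ elites, so all survive. This proves (a).

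Each elite wins a tournament with probability at least $1/(2\mu)$, since it wins whenever it is the first sample and the second is not an elite. Reserve $\lfloor\mu/(2M)\rfloor$ rounds for each present class. By (1) and (2), these rounds copy an elite of that class with probability $\Omega(1)$, independently for the at most $M$ classes. This proves (c).

If a class is missing, some missing class is adjacent to a present one. One of its optima is then at distance two from an elite, so (1) and (2) give (d).

*Step 2: exactly one faulty individual $y$.* A value of defect zero dominates every $V_j$. A value of defect one dominates none, since its coordinate sum is at most $r-2M$. A value of larger defect is dominated by every $V_j$.

The blocks of the values $V_j$ therefore lie in one layer, and the only other individual that can lie in this layer or an earlier one is $y$. As $2M+1\le\mu$, all their endpoints survive.

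If $b_j\ge2$, the block of $V_j$ contains a non-faulty optimum of class $j$. All its members except possibly $y$ are such optima, so at least one of its endpoints is. Together with Step 1, this proves (b). □

### E.3 Proof of the Main Bound

Fix $2\le i<M$. Let $\mathcal A$ be the set of lists with at least $i$ classes. Let $\mathcal B\subseteq\mathcal A$ be the set of lists in which at least $i$ classes have two or more optima each.

Let $H$ be the largest expected time to reach $\mathcal B$ from any list, and let $H_{\mathcal A}$ be the largest from a list in $\mathcal A$. Both are finite, since mutation can produce any offspring list. By Lemma 7(a) and (c), there is a constant $\varepsilon>0$ such that
$$H\le\tau_i+1+(1-\varepsilon)H,\qquad H_{\mathcal A}\le1+(1-\varepsilon)H_{\mathcal A}+O(\mu/n)H.$$
Thus $H=O(\tau_i+1)$ and $H_{\mathcal A}=O(1+\mu H/n)$.

By Lemma 7(a) and (b), a step from $\mathcal B$ leaves $\mathcal B$ with probability $O(\mu/n)$, and leaves $\mathcal A$ with probability $O(\mu^2/n^2)$. From any list in $\mathcal B$, the expected time until the next visit to $\mathcal B$ is therefore at most
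$$1+O(\mu/n)H_{\mathcal A}+O(\mu^2/n^2)H=O(1+\mu^2H/n^2).$$
By Lemma 7(d), the expected number of these excursions that start before $i+1$ classes are present is $O(n^2)$. Whether an excursion is counted is known at its start, so the two bounds multiply:
$$\tau_{i+1}\le H+O(n^2)\cdot O(1+\mu^2H/n^2)=O(n^2+\mu^2\tau_i).$$
With Lemma 6, this gives $\tau_M=O(n^2\mu^{2M-3})$.

Whenever $R_t$ contains all classes, so does $P_{t+1}$ with probability at least $1/2$, by Lemma 7(a). Restarting after each failure gives $\mathbb E[T]\le2(\tau_M+1)$. □

## F Proof of Theorem 4(b) and (c): PairedCOCZ without Reevaluation

This part follows the source paper, whose argument is already short.

Call a population *trapped* if all its members are non-optimal and have front values as fitness. Front values dominate all other values, and a corrupted evaluation of an optimum never returns a front value. A trapped population thus stays trapped as long as all evaluations are corrupted. Fix a string $z$ of defect one.

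*Part (b).* Whatever the outcome of selection and crossover, mutation turns each offspring into $z$ with probability at least $n^{-n}$. Its evaluation then returns a front value with probability at least $1/n$. So with probability at least $n^{-(n+1)\mu}$, all members of $Q_0$, and hence all members of $P_1$, have front values as fitness. At $p=1$ none of them is optimal, and the population is trapped forever.

*Part (c), lower bound.* With probability at least $2^{-n}(1-\mu2^{r-n})$, the first member of $P_0$ is $z$ and no member is optimal. Now require that every tournament of generation $0$ samples this member twice, that no crossover or mutation occurs, and that every offspring receives a front value. This has probability at least
$$\Big(\frac{(1-p_c)\,p}{4\mu^2n}\Big)^{\mu}=2^{-O(\mu\log n)}=2^{-o(n)},$$
and it leaves $P_1$ trapped. Each later generation contains an uncorrupted evaluation with probability at most $\mu q$. Hence
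$$\mathbb E[T]\ge\frac{2^{-n-o(n)}}{\mu q}\ge2^{n-o(n)}.$$

*Part (c), finiteness.* Prescribe a list of $\mu$ optima that includes every class. From any history, the offspring equal this list and are all uncorrupted with probability at least $(qn^{-n})^\mu$. The first layer then consists of the $M$ front-value blocks, and the last endpoint of each is an optimal offspring. These endpoints survive by Lemma 1, since $2M\le\mu$. Hence $\mathbb E[T]\le(qn^{-n})^{-\mu}<\infty$. □
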